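\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\VP}{\mathrm{VP}}

\begin{document}

\title{Exact Zero-Error Rates for Model-Driven Compression Under Prediction Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compressor built on a next-token predictor must allow for the decoder's predictions to differ from the encoder's. Recent algorithms guarantee exact recovery whenever the difference obeys a given \emph{certificate}. Finding the best rate for such a guarantee is a zero-error problem with side information, and the classical version of that problem involves the Shannon capacity of graphs. We show that the model-driven version has an exact single-letter answer, provided that predictions come from a finite set and may depend arbitrarily on the whole context.

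For any certificate imposed separately at each context, the optimal worst-case redundancy per token is the logarithm of a weighted fractional chromatic number. If the predictions at different contexts are i.i.d., the optimal average rate is K\"orner's graph entropy. Both lower bounds hold for encoders and decoders that may evaluate their models at every context, and both are attained with one evaluation per token. We also find the exact worst-case rate for certificates that bound the sum of a bounded mismatch measure along each text. In that setting, gaining a constant number of bits per token from the model takes a number of evaluations exponential in the mismatch budget.
\end{abstract}

\section{Introduction}

This paper asks how many bits are needed to compress a text with a next-token predictor when the decoder's predictor only approximates the encoder's, and decoding is never allowed to fail.

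\subsection{Model-Driven Compression and Prediction Mismatch}

If both ends compute the same distribution $p_i$ for the $i$th token $x_i$, arithmetic coding stores a text in about $\sum_i \log(1/p_i(x_i))$ bits. Large language models make this sum small. However, their outputs vary with the hardware and software that run them, and a tiny variation is enough to derail an arithmetic decoder.

One remedy is to fix a certificate that describes the allowed discrepancies, and to design a code that is correct for all of them. Adler and Tang \cite{AT1,AT2} bound the error of each logit. Hu and Tang \cite{HT} require the decoder's prediction $q$ to satisfy
\begin{equation}\label{eq:ratio}
p(x)/c < q(x) < c\,p(x)\quad\text{for all tokens } x,
\end{equation}
where $p$ is the encoder's prediction and $c>1$ may be large. They also report that real mismatch sometimes breaks the certificate and may have further structure. It is therefore desirable to know the optimal rate for a general certificate, and to know what changes when a few violations must be tolerated.

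\subsection{Zero-Error Coding with Side Information}

The decoder's model is side information that the encoder cannot see. Zero-error coding with side information was introduced by Witsenhausen \cite{Wit}. For memoryless sources its optimal rate is the complementary graph entropy \cite{KTRR}, a limit over graph powers that is tied to the Shannon capacity \cite{Sha} and has no known general formula; see \cite{CLR}. The difficulty is that the side information of one symbol can help to decode another.

A model-driven code appears to have even more opportunities of this kind. The decoder can look ahead at the predictions that follow each candidate token. The encoder can consult its model at exponentially many contexts that never occur in the text, and it knows that the decoder holds similar values there. A general lower bound must account for all of this.

\subsection{Previous Work}

The PMATIC algorithm \cite{AT1,AT2} makes the two ends agree on quantized probabilities. The algorithm of \cite{HT} sends a probability bucket and a distinguishing prefix of a random string assigned to the token, called its longform. These works analyze particular codes.

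For a single message, condition \eqref{eq:ratio} is the uncertain priors model of Juba, Kalai, Khanna and Sudan \cite{JKKS}, who obtained redundancy $2\log c+O(1)$ with shared randomness. Braverman and Juba \cite{BJ} showed that this is optimal in the worst case up to $O(\log\log c)$, using a family of pairwise confusable inputs. Haramaty and Sudan \cite{HS} studied deterministic schemes through graph coloring.

K\"orner's graph entropy \cite{Kor} is known to be the optimal rate in versions of the side-information problem that rule out help between symbols by definition. One is the unrestricted-inputs model of Alon and Orlitsky \cite{AO}; a closely related one is decoding with causal side information \cite{WE}. Our algorithm adapts the covering argument behind those results. Our main new step is a converse that needs no such restriction. It borrows an expansion inequality and the use of sections from Zhu's proof of the fractional Hedetniemi conjecture \cite{Zhu}; see also \cite{Toth}.

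\subsection{Main Contributions}

Throughout, the encoder's predictions come from a fixed finite set, as floating-point outputs do, and a model is an arbitrary function of the whole context.
\begin{itemize}
\item For every certificate imposed separately at each context, we determine the optimal worst-case redundancy on $n$ tokens to within $O(\log n)$ bits (Theorem~\ref{thm:worst}). When the predictions at different contexts are i.i.d., we determine the optimal expected length to the same accuracy and prove a strong converse (Theorem~\ref{thm:avg}). A code that makes one model call per token attains both optima, so additional calls cannot improve the rate.
\item For the certificate \eqref{eq:ratio} and power-law predictions with exponent $\alpha>1$, an explicit code has redundancy at most $(2/\alpha)\log c+o(1)$ bits per token. This value is optimal in the limit where the vocabulary and then $c$ grow (Proposition~\ref{prop:power}).
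\item For certificates that limit the sum of a bounded mismatch measure along each text, we determine the optimal worst-case rate by a different formula (Theorem~\ref{thm:budget}). In a binary example, tolerating one violation costs as much as doubling the logit tolerance everywhere. Additional model calls are now necessary, and their number must be exponential in the budget (Theorem~\ref{thm:calls}).
\end{itemize}

Section~\ref{sec:setting} defines the problem, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:perf} proves that it is optimal. Sections~\ref{sec:power} and~\ref{sec:budget} treat power laws and budgets.

\subsection{Notation}

Logarithms are to base $2$, and $x_1^i=x_1\dots x_i$. Constants in $O(\cdot)$ may depend on the fixed data of the problem, but not on $n$, the model or the text.

Let $G$ be a finite graph. For a vertex set $I$, we write $N[I]$ for $I$ together with its neighbors, and $w(I)=\sum_{v\in I}w(v)$. The \emph{vertex packing polytope} $\VP(G)$ consists of the functions $a\ge0$ for which some random independent set $J$ satisfies $\bbP[v\in J]\ge a(v)$ at every vertex $v$.

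For weights $r\ge0$, not all zero, the \emph{weighted fractional chromatic number} is
\begin{align}
\chi_f(G,r)&=\min\{Z>0: r/Z\in\VP(G)\}\nonumber\\
&=\max\Big\{\sum_v w(v)r(v): w\ge0,\ w(I)\le1\text{ for all independent }I\Big\},\label{eq:dual}
\end{align}
where the second line is linear programming duality. For a distribution $\nu$ on the vertices, the \emph{graph entropy}, in the form given in \cite{CKLMS}, is
\begin{equation}\label{eq:korner}
H(G,\nu)=\min_{a\in\VP(G)}\sum_v\nu(v)\log\frac1{a(v)}.
\end{equation}

\section{Problem Setting and Mismatch Assumptions}\label{sec:setting}

Let $\cX$ be a finite vocabulary. A \emph{text} is a string $\bx\in\cX^n$, and a \emph{context} is a string of length less than $n$. The encoder's predictions lie in a finite set $\cP$, and the decoder's lie in a set $\cQ$. The encoder's \emph{model} is a function $P$ from contexts to $\cP$, and the decoder's is a function $Q$ from contexts to $\cQ$. An \emph{input} is a pair $(P,\bx)$. Its $i$th \emph{state} is
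\[
s_i=(p_i,x_i),\qquad p_i=P(x_1^{i-1}).
\]

A \emph{pointwise certificate} assigns a nonempty set $C(p)\subseteq\cQ$ to each $p\in\cP$. We call $Q$ \emph{admissible} for $P$ if $Q(u)\in C(P(u))$ at every context $u$. Both \eqref{eq:ratio} and the logit bound of \cite{AT1} have this form.

A \emph{code} consists of an encoder that maps $(P,\bx)$ to a binary string $Y$, and a decoder that maps $(Y,Q)$ to a text. Their computation is unrestricted. They may share a random seed that is independent of the input. For each seed, the possible strings $Y$ must form a prefix-free set; a length header achieves this at logarithmic cost. For a given seed, the code is \emph{correct on} $(P,\bx)$ if the decoder returns $\bx$ for every admissible $Q$. It is \emph{mismatch-resistant} if it is correct on all inputs for all seeds.

We measure performance in two ways.

\emph{Worst case.} Fix weights $r:\cP\times\cX\to[0,1]$, not all zero, and put $r_n(P,\bx)=\prod_i r(s_i)$. The \emph{overhead} of a code is
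\[
\max_{(P,\bx):\,r_n(P,\bx)>0}\ \Big(\bbE|Y|-\log\frac1{r_n(P,\bx)}\Big),
\]
where the expectation is over the seed. For $r(p,x)=p(x)$, this is the redundancy relative to ideal arithmetic coding.

\emph{Average case.} Fix a distribution $\nu$ on $\cP\times\cX$ with marginal $\pi$ on $\cP$. Draw the values $P(u)$ independently from $\pi$, and then draw each $x_i$ in turn from $\nu(\cdot\mid p_i)$. Let $\mu_n$ be the law of the resulting input. The text visits no context twice, so its states are i.i.d.\ with law $\nu$.

Write $p\approx p'$ if $C(p)$ and $C(p')$ intersect, and $P\approx P'$ if $P(u)\approx P'(u)$ at every context. This relation is reflexive and symmetric. The \emph{conflict graph} $G_n$ has the inputs as its vertices, with $(P,\bx)$ adjacent to $(P',\bx')$ when $P\approx P'$ and $\bx\ne\bx'$. Adjacent inputs have a common admissible $Q$, so a code that is correct on both must encode them differently.

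We write $G=G_1$. Its vertices are the states, and $(p,x)$ is adjacent to $(p',x')$ when $p\approx p'$ and $x\ne x'$. Our formulas involve only $G$, although the size of $G_n$ is in general doubly exponential in $n$.

\section{Algorithm}\label{sec:alg}

Every independent set $J$ of $G$ gives a rule for decoding one token. On receiving $q$, the rule outputs $x$ if some $(p,x)\in J$ has $q\in C(p)$, and an arbitrary token otherwise. Independence makes $x$ unique. The encoder will search a shared random table for rules that work for its states, and will send only their location.

The two ends agree in advance on the following:
\begin{itemize}
\item a nonzero point $a\in\VP(G)$, and a random independent set $J$ with $\bbP[s\in J]\ge a(s)$ for all states $s$;
\item a table of independent copies $J_{m,i}$ of $J$, for $m\ge1$ and $1\le i\le n$, which is the seed;
\item a block threshold $\beta\in(0,\infty]$.
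\end{itemize}
We call $\log(1/a(s))$ the \emph{cost} of the state $s$, and put $a_n(P,\bx)=\prod_i a(s_i)$.

\subsection{Encoder}

The encoder computes $s_1,\dots,s_n$ with one model call per token. If $a_n=0$, it sends a flag bit followed by the raw text. Otherwise it sends the opposite flag and divides the positions into consecutive blocks. A block ends when its total cost reaches $\beta$ or the text ends.

For each block, the encoder finds the least $m$ such that $s_i\in J_{m,i}$ at all positions $i$ of the block. It sends the length of the block and the index $m$ in Elias's code \cite{Eli}, which represents a positive integer $m$ with at most $\log m+2\log(1+\log m)+1$ bits. With probability one the search succeeds on all inputs, and we discard the remaining seeds.

\subsection{Decoder and Correctness Proof}

If the flag indicates raw text, the decoder copies it. Otherwise it reads the block lengths and indices, which requires no model. At position $i$, in a block with index $m$, it evaluates $Q$ on the tokens decoded so far and applies the rule of $J_{m,i}$.

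Suppose that $x_1^{i-1}$ has been decoded correctly. Then the decoder's prediction lies in $C(p_i)$. Since $(p_i,x_i)\in J_{m,i}$, the rule outputs $x_i$. By induction, the code is mismatch-resistant.

\section{Performance Analysis}\label{sec:perf}

\subsection{Length of the Encoded String}

Let $\Lambda$ be the largest finite cost of a state.

\begin{proposition}\label{prop:length}
The following hold for every input with $a_n>0$.
\begin{enumerate}
\item If $\beta=\infty$, then $\bbE|Y|\le\log(1/a_n)+O(\log n)$. Some fixed seed gives such a bound for all these inputs at once.
\item If $\beta=\log n$, then $\bbE|Y|\le\log(1/a_n)+O(n\log\log n/\log n)$, and the encoder makes at most $2^{\Lambda}n^2$ membership tests in expectation.
\end{enumerate}
\end{proposition}

\begin{proof}
In a block of cost $\ell$, the index $m$ is geometric with success probability at least $2^{-\ell}$. Hence $\bbE m\le2^{\ell}$ and $\bbE\log m\le\ell$. If the block has length $L$, it contributes at most $\ell+O(1+\log(1+\ell)+\log L)$ bits in expectation. The costs sum to $\log(1/a_n)\le\Lambda n$ and the lengths sum to $n$. By concavity, the total excess over $M$ blocks is
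\[
O\big(M\log(2+(1+\Lambda)n/M)\big).
\]
This expression increases with $M$, and $M\le1+\Lambda n/\beta$. Both bounds on $\bbE|Y|$ follow. When $\beta=\log n$, each block has $\bbE m\le2^{\Lambda}n$, which bounds the number of tests.

Now let $\beta=\infty$ and $t=n\ln|\cP\times\cX|+1$. For a given sequence of states, the index exceeds $\lceil t/a_n\rceil$ with probability at most $e^{-t}$. There are at most $e^{t-1}$ such sequences, so some seed avoids this event for all of them.
\end{proof}

\subsection{Optimality Among All Codes}

We now show that, with a suitable $a$, no code has a better rate.

\begin{theorem}\label{thm:worst}
For every finite $\cP$, every pointwise certificate and all weights $r$, the infimum $\Delta_n$ of the overheads of mismatch-resistant codes satisfies
\[
n\log\chi_f(G,r)\ \le\ \Delta_n\ \le\ n\log\chi_f(G,r)+O(\log n).
\]
The upper bound is attained by a deterministic code with one model call per token at each end.
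\end{theorem}

In particular, the lengths $\sum_i\log(1/r(s_i))+o(n)$ can be guaranteed for all models and texts if and only if $r\in\VP(G)$. When $C(p)=\{p\}$, this condition says that $\sum_x r(p,x)\le1$ for each $p$. Theorem~\ref{thm:worst} is thus a Kraft--McMillan theorem for compression under mismatch.

\begin{theorem}\label{thm:avg}
For every finite $\cP$, every pointwise certificate and every $\nu$, the least expected length $L_n$ of a mismatch-resistant code under $\mu_n$ satisfies
\[
nH(G,\nu)\ \le\ L_n\ \le\ nH(G,\nu)+O(\log n).
\]
The upper bound is attained by a deterministic code with one model call per token at each end. Moreover, if $a$ attains the minimum in \eqref{eq:korner}, then for every code, mismatch-resistant or not, and every $t>0$,
\begin{equation}\label{eq:strong}
\bbP\Big[\text{the code is correct on }(P,\bx)\text{ and }|Y|\le\sum_{i=1}^n\log\frac1{a(s_i)}-t\Big]\le2^{-t}.
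\end{equation}
\end{theorem}

The sum in \eqref{eq:strong} has bounded i.i.d.\ terms with mean $H(G,\nu)$. At any smaller fixed rate, a code is therefore correct only on a set of inputs of exponentially small probability.

The idea behind both lower bounds is as follows. Two candidates for the first token lead to disjoint sets of contexts. To reject one candidate by looking ahead, a code must constrain a part of the model that the true text never visits. We will see that this costs at least as much as it saves.

Call a pair $(\nu,a)$ \emph{balanced} on a graph if $\nu$ is a distribution on its vertices, $a$ lies in its vertex packing polytope, $a>0$ on the support of $\nu$, and
\[
w(I)\le1\quad\text{for every independent set }I.
\]
Here $w=\nu/a$ on the support of $\nu$, and $w=0$ elsewhere. The proof uses three lemmas about such pairs. The first is standard duality \cite{CKLMS}.

\begin{lemma}\label{lem:exist}
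If $a$ attains the minimum in \eqref{eq:korner}, then $(\nu,a)$ is balanced. If $a=r/\chi_f(G,r)$, then $(\nu,a)$ is balanced for some $\nu$.
\end{lemma}

\begin{proof}
A minimizer is positive on the support of $\nu$, because the minimum is finite. Moving from $a$ toward the indicator of an independent set $I$ stays inside $\VP(G)$. The derivative of the objective in this direction is $1-w(I)$, and it must be nonnegative. For the second claim, take a maximizer $w$ in \eqref{eq:dual} and set $\nu=wa$.
\end{proof}

The second lemma is a weighted form of the inequality used by Zhu \cite{Zhu}. It says that an independent set of large weight has a large neighborhood.

\begin{lemma}\label{lem:expand}
If $(\nu,a)$ is balanced on any finite graph, then $w(I)\le\nu(N[I])$ for every independent set $I$.
\end{lemma}

\begin{proof}
Let $J$ be a random independent set with $\bbP[v\in J]\ge a(v)$. The disjoint union of $I$ and $J\setminus N[I]$ is always independent. Therefore
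\[
1\ge w(I)+\bbE\,w(J\setminus N[I])\ge w(I)+\sum_{v\notin N[I]}w(v)a(v)=w(I)+1-\nu(N[I]).\qedhere
\]
\end{proof}

The third lemma is the main step.

\begin{lemma}\label{lem:tree}
If $(\nu,a)$ is balanced on $G$, then $(\mu_n,a_n)$ is balanced on $G_n$ for every $n\ge1$.
\end{lemma}

\begin{proof}
Clearly $a_n>0$ on the support of $\mu_n$. To see that $a_n\in\VP(G_n)$, take independent copies $J_1,\dots,J_n$ of a random independent set for $a$. Consider the set of inputs with $s_i\in J_i$ for all $i$. It contains each input with probability at least $a_n$. It is independent, because two adjacent inputs have adjacent states at the first position where their texts differ.

Let $w_n=\mu_n/a_n$, extended by zero. It remains to show that $w_n(A)\le1$ for every independent set $A$ of $G_n$. We use induction on $n$, the case $n=1$ being the hypothesis.

A model for length $n+1$ consists of a prediction $p$ at the empty context and a family $\bT=(T_y)_{y\in\cX}$ of models for length $n$, where $T_y(u)=P(yu)$. We may therefore write an input as $(s,\bT,\bz)$, where $s=(p,x)$ is its first state and $\bz$ is the rest of its text. Let $\pi_n$ be the law of the model under $\mu_n$. The definitions give
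\begin{equation}\label{eq:factor}
w_{n+1}(s,\bT,\bz)=w(s)\,w_n(T_x,\bz)\prod_{y\ne x}\pi_n(T_y).
\end{equation}

Fix an independent set $A$ of $G_{n+1}$. Let $\bT[x\leftarrow T]$ denote $\bT$ with $T_x$ replaced by $T$. For $s=(p,x)$, define the \emph{section}
\[
A(s,\bT)=\{(T,\bz):(s,\bT[x\leftarrow T],\bz)\in A\}.
\]
It does not depend on $T_x$. It is independent in $G_n$: since $\approx$ is reflexive, two adjacent members would give two adjacent members of $A$. Call $s$ \emph{live for} $\bT$ if $A(s,\bT)$ contains some $(T,\bz)$ with $T\approx T_x$.

\emph{Step 1: bounding the weight of $A$.} Draw the models $T_y$ independently from $\pi_n$. If $(T_x,\bz')\in N[A(s,\bT)]$ for some $\bz'$, then $s$ is live for $\bT$. By the induction hypothesis, Lemma~\ref{lem:expand} applies to $G_n$, so
\[
w_n(A(s,\bT))\le\mu_n\big(N[A(s,\bT)]\big)\le\bbP\big[s\text{ is live for }\bT\ \big|\ (T_y)_{y\ne x}\big].
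\]
Together with \eqref{eq:factor}, this gives
\begin{equation}\label{eq:live}
w_{n+1}(A)=\sum_s w(s)\,\bbE\,w_n(A(s,\bT))\le\bbE\,w\big(\{s:s\text{ is live for }\bT\}\big).
\end{equation}

\emph{Step 2: the live states are independent in $G$.} Fix $\bT$, and suppose that two adjacent states $s=(p,x)$ and $s'=(p',x')$ are both live. Then $A$ contains two inputs
\[
(s,\bT[x\leftarrow T],\bz)\quad\text{and}\quad(s',\bT[x'\leftarrow T'],\bz'),
\]
with $T\approx T_x$ and $T'\approx T_{x'}$. Recall that $x\ne x'$, and compare the two models.
\begin{itemize}
\item At the empty context they give $p$ and $p'$, and $p\approx p'$.
\item After the token $x$ they are $T$ and $T_x$, and $T\approx T_x$.
\item After the token $x'$ they are $T_{x'}$ and $T'$, and $T_{x'}\approx T'$.
\item After any other token they are equal.
\end{itemize}
The two texts differ in their first token, so the inputs are adjacent. This contradicts the independence of $A$.

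By Step 2 and the balance of $(\nu,a)$, the right side of \eqref{eq:live} is at most $1$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:worst} and~\ref{thm:avg}]
For Theorem~\ref{thm:worst} take $a=r/\chi_f(G,r)$, and for Theorem~\ref{thm:avg} take a minimizer in \eqref{eq:korner}. The upper bounds follow from Proposition~\ref{prop:length}.

In either case, Lemma~\ref{lem:exist} gives a balanced pair $(\nu,a)$. Fix any code and any seed. Let $A_y$ be the set of inputs on which the code is correct and $Y=y$. This set is independent in $G_n$. By Lemma~\ref{lem:tree} and Kraft's inequality,
\begin{equation}\label{eq:kraft}
\bbE_{\mu_n}\Big[\mathbf 1\{\text{correct}\}\,\frac{2^{-|Y|}}{a_n}\Big]=\sum_y2^{-|y|}\,w_n(A_y)\le1.
\end{equation}
The bound persists after averaging over the seed. Markov's inequality now gives \eqref{eq:strong}.

For a mismatch-resistant code, Jensen's inequality applied to \eqref{eq:kraft} gives $\bbE|Y|\ge\bbE\log(1/a_n)$. In Theorem~\ref{thm:avg} the right side is $nH(G,\nu)$. In Theorem~\ref{thm:worst} it is $\bbE\log(1/r_n)+n\log\chi_f(G,r)$. Since $r_n>0$ on the support of $\mu_n$, the overhead is at least $n\log\chi_f(G,r)$.
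\end{proof}

\subsection{Comparison to the Classical Problem}

The following example shows that dependence on the context changes the answer, even for the certificate \eqref{eq:ratio}. Let $\cX$ be the vertex set of an odd cycle $C_m$ with $m\ge5$. Let $\cP$ consist of the predictions $p_v(x)\propto c^{-\mathrm{dist}(v,x)}$, and let $\cQ$ contain all distributions. If $v$ and $v'$ are neighbors, the average of $p_v$ and $p_{v'}$ satisfies \eqref{eq:ratio} for both. If they are farther apart, then $p_v(v)\ge c^2p_{v'}(v)$, so $p_v\not\approx p_{v'}$.

Take $r(p_v,x)=\mathbf 1\{x=v\}$, so that we count the bits spent on texts that always follow the most likely token. By Theorem~\ref{thm:worst}, the optimal rate is exactly $\log(2m/(m-1))$.

If predictions depended only on the position in the text, these inputs would form a strong power of $C_m$. The optimal rate would then be $\log(m/\Theta(C_m))$, where $\Theta$ is the Shannon capacity. For $m=5$, the two rates are $\log(5/2)\approx1.32$ and $\log\sqrt5\approx1.16$ \cite{Lov}.

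Families of pairwise confusable inputs cannot prove the first of these values. The texts of a clique of inputs with $r_n>0$ branch at most two ways at each context, so such a clique yields at most one bit per token.

\section{Power-Law Analysis}\label{sec:power}

Hu and Tang \cite{HT} model the predictions as one power law whose token labels are permuted from context to context. We use the discrete version. Let $\cX=\{1,\dots,V\}$, and let $f_t\propto t^{-\alpha}$ be a distribution on the ranks $1\le t\le V$, with $\alpha>1$ and entropy $H(f)$. Set $f_{V+1}=0$. Let $\cP$ consist of all permutations of $f$, let $\cQ$ contain all distributions, and impose \eqref{eq:ratio}. Let $\nu$ choose $p$ uniformly from $\cP$ and then draw $x$ from $p$. Finally, put
\[
K=c^{2/\alpha},\qquad\theta=\Big(\sum_{t\ge1}t^{-\alpha}\Big)^{-1}.
\]

\begin{proposition}\label{prop:power}
For $r(p,x)=p(x)$ we have $\chi_f(G,r)\le K$, and hence $H(G,\nu)-H(f)\le(2/\alpha)\log c$. If $K>2$ and $c(1-\theta)>1$, then
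\[
\liminf_{V\to\infty}\big(H(G,\nu)-H(f)\big)\ge\theta\log(\lceil K\rceil-2)+(1-\theta)\log\lfloor K\rfloor.
\]
\end{proposition}

\begin{proof}
\emph{Upper bound.} Draw a rank $j$ with probability $j(f_j-f_{j+1})$; these numbers sum to $1$. Independently draw a uniform ordering of $\cX$, as in min-wise hashing \cite{Bro}. Let $J$ contain $(p,x)$ if $x$ has rank at most $j$ in $p$ and precedes, in the ordering, every other token of rank less than $Kj$.

Consider the rule that outputs the first token $y$ in the ordering with $q(y)>f_j/c$. Let $(p,x)\in J$ and $q\in C(p)$. The token $x$ passes this test. Any token $y$ that passes has $p(y)>f_j/c^2$, so its rank is less than $Kj$. The rule therefore outputs $x$. In particular, $J$ is independent. If $x$ has rank $t$, then
\[
\bbP[(p,x)\in J]\ge\sum_{j\ge t}\frac{j(f_j-f_{j+1})}{Kj}=\frac{f_t}{K}.
\]
Thus $r/K\in\VP(G)$.

\emph{Lower bound.} By symmetry and convexity, some minimizer in \eqref{eq:korner} depends only on the rank $t$ of the token. Write its values as $a(t)$. As in \cite{BJ}, we construct a clique by promoting one token at a time.

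For a token $x$, let $t(x)$ be the least integer $t$ with $Kt>x+1$. Since $K>2$, we have $t(x)\le x$. Starting from the ranking $1,\dots,V$, move $x$ up to rank $t(x)$ and shift each token that it passes down by one place. Call the resulting prediction $p^{(x)}$.

In all these predictions, each token $y$ has rank between $t(y)$ and $y+1$. For any two of them, $p$ and $p'$, we thus have $\max(p,p')<c^2\min(p,p')$ at every token. Since $f_1\to\theta$, for large $V$ we also have
\[
\sum_y\min(p(y),p'(y))\ge1-f_1>\frac1c,\qquad\sum_y\max(p(y),p'(y))\le1+f_1<c.
\]
Some point strictly between the vectors $\max(p,p')/c$ and $c\min(p,p')$ therefore has sum $1$, which shows that $p\approx p'$. The states $(p^{(x)},x)$ form a clique, so
\[
\sum_t m_t\,a(t)\le1,\qquad\text{where } m_t=|\{x:t(x)=t\}|.
\]
For large $V$, we have $m_1=\lceil K\rceil-2$, and $m_t\ge\lfloor K\rfloor$ when $2\le t\le V/K$. Put $F=\sum_{t\le V/K}f_t$. The log-sum inequality gives
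\[
H(G,\nu)\ge\sum_{t\le V/K}f_t\log\frac1{a(t)}\ge\sum_{t\le V/K}f_t\log\frac{m_t}{f_t}+F\log F.
\]
As $V\to\infty$, we have $F\to1$ and $\sum_{t>V/K}f_t\log(1/f_t)\to0$. The claim follows.
\end{proof}

The gap between the two bounds tends to zero as $c\to\infty$. At the values $\alpha=1.804$ and $c=10/3$ used in \cite{HT}, the optimal redundancy for a sufficiently large vocabulary lies between $1.27$ and $1.93$ bits per token. For comparison, \cite{HT} estimates about $5$ bits for its algorithm, in a continuous approximation of this model.

For this choice of $J$, both the membership test and the decoding rule take time polynomial in $V$, and $2^\Lambda=K/f_V\le KV^\alpha/\theta$. With $\beta=\log n$ and random access to the shared table, the code runs in expected time polynomial in $n$ and $V$.

\section{Certificates with a Mismatch Budget}\label{sec:budget}

We now allow a few predictions to be arbitrarily wrong. Let $\cQ$ be finite. Let $d:\cP\times\cQ\to[0,1]$ be a mismatch measure such that every $p$ has some $q$ with $d(p,q)=0$. For an integer \emph{budget} $k\ge1$, call $Q$ admissible for $P$ if
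\[
\sum_{i=1}^n d\big(P(z_1^{i-1}),Q(z_1^{i-1})\big)\le k\quad\text{for every }\bz\in\cX^n.
\]
If $d(p,q)=\mathbf 1\{q\notin C(p)\}$, this permits $k$ violations of a pointwise certificate along each text. Mismatch resistance and overhead are defined as before. Two encoder models are \emph{confusable} if some $Q$ is admissible for both.

\subsection{The Optimal Rate}

For $\lambda_1,\lambda_2\ge0$ and $\eta\ge0$, define
\begin{align*}
Z(\lambda_1,\lambda_2)&=\max_{b\in\cP}\ \sum_{x\in\cX}\ \max_{p\in\cP,\,q\in\cQ}\ r(p,x)\,2^{-\lambda_1d(p,q)-\lambda_2d(b,q)},\\
\rho(\eta)&=\inf_{\lambda_1,\lambda_2\ge0}\big[\log Z(\lambda_1,\lambda_2)+(\lambda_1+\lambda_2)\eta\big].
\end{align*}

\begin{theorem}\label{thm:budget}
Let $\cP$ and $\cQ$ be finite, and let $d$ be as above. If the budget satisfies $k\ge1$ and $k/n\to\eta$, then the infimum of the overheads of mismatch-resistant codes, with a shared seed allowed, is $n\rho(\eta)+o(n)$.
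\end{theorem}

\begin{proof}
\emph{Upper bound.} We apply the distinguishing-prefix method of \cite{JKKS,HT} to whole texts. Let $F_P(\bz)$ be the maximum of $r_n(P',\bz)$ over the models $P'$ confusable with $P$. A common admissible $Q$ obeys two budget constraints along $\bz$, so
\[
F_P(\bz)\le2^{(\lambda_1+\lambda_2)k}\prod_{i=1}^n\max_{p,q}\ r(p,z_i)\,2^{-\lambda_1d(p,q)-\lambda_2d(P(z_1^{i-1}),q)}.
\]
Summing over $z_n,z_{n-1},\dots,z_1$ in turn gives
\[
\sum_{\bz}F_P(\bz)\le W:=2^{(\lambda_1+\lambda_2)k}Z(\lambda_1,\lambda_2)^n.
\]

The seed assigns each text an independent infinite string of fair bits, its longform. These strings are distinct with probability one. Inputs with $r_n=0$ are flagged and sent raw. For any other input $(P,\bx)$, put
\[
j=\lceil\log(1/r_n(P,\bx))\rceil,\qquad U=\{\bz:F_P(\bz)\ge2^{-j}\}.
\]
Then $\bx\in U$ and $|U|\le2^jW$. The encoder finds the shortest prefix of the longform of $\bx$ that no other text in $U$ shares. It sends $j$ and the length of this prefix in a self-delimiting code, followed by the prefix. The prefix is longer than $m$ with probability at most $|U|2^{-m}$, so its mean length is at most $\log|U|+3$. Since $j=O(n)$ and $\log|U|=O(n)$, the overhead is at most $\log W+O(\log n)$. Dividing by $n$, letting $n\to\infty$ and optimizing over $\lambda_1,\lambda_2$ gives $\rho(\eta)$.

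Suppose that $(P',\bx')$ has the same encoded string and that $P'$ is confusable with $P$. The two inputs have the same $j$, so $\bx'\in U$. They have the same prefix, so $\bx'=\bx$. Hence $Y$ and an admissible $Q$ determine the text.

\emph{Lower bound.} A \emph{plan} consists of a base prediction $b\in\cP$, a pair $(p_x,q_x)\in\cP\times\cQ$ for each token $x$, and a distribution $\gamma$ on the tokens with $r(p_x,x)>0$. Its value and its two mismatch levels are
\[
v=\sum_x\gamma(x)\log\frac{r(p_x,x)}{\gamma(x)},\qquad
\delta_1=\sum_x\gamma(x)d(p_x,q_x),\qquad
\delta_2=\sum_x\gamma(x)d(b,q_x).
\]
By the Gibbs variational formula, $\log Z(\lambda_1,\lambda_2)$ is the maximum of $v-\lambda_1\delta_1-\lambda_2\delta_2$ over all plans. The convex hull of the triples $(v,\delta_1,\delta_2)$ is compact. By the minimax theorem, $\rho(\eta)$ is the largest $v$ in this hull subject to $\delta_1,\delta_2\le\eta$. Fix a finite mixture of plans that attains it, with weights $\omega_j$ and distributions $\gamma_j$.

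Let $n'=\min(n,(k-1)/\eta)$, or $n'=n$ if $\eta=0$. Then $n'=n-o(n)$ and $\eta n'\le k-1$. Assign $\sum_x\lfloor n'\omega_j\gamma_j(x)\rfloor$ positions to plan $j$. For the remaining $o(n)$ positions, fix a state $(p^\circ,x^\circ)$ of positive weight. Use there the plan concentrated on $x^\circ$, with $b=p_{x^\circ}=p^\circ$ and $d(p^\circ,q_{x^\circ})=0$.

Consider the texts that contain each token $x$ exactly $\lfloor n'\omega_j\gamma_j(x)\rfloor$ times among the positions of plan $j$, and contain $x^\circ$ at the remaining positions. For each such text $\bx$, define a model $P_\bx$ as follows, using the plan of position $i$ for contexts of length $i-1$. It predicts $p_{x_i}$ at the context $x_1^{i-1}$, and $b$ at every other context of that length. Stirling's formula gives
\begin{equation}\label{eq:types}
\sum_\bx r_n(P_\bx,\bx)=2^{n\rho(\eta)+o(n)}.
\end{equation}

We claim that any two of these models, $P_\bx$ and $P_{\bx'}$, are confusable. Let $u$ be the longest common prefix of the two texts, and choose $Q(u)$ arbitrarily. At each longer prefix $x_1^{i-1}$ of $\bx$, let $Q$ predict $q_{x_i}$, and do the same along $\bx'$. At all other contexts the two models agree, and we let $Q$ have zero mismatch with them.

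Any text passes through at most one of the two branches after $u$. Along it, the mismatch of $Q$ with either model is at most $1$ at $u$, and at most $\eta n'\le k-1$ in total elsewhere. This proves the claim.

The inputs $(P_\bx,\bx)$ must therefore have distinct encoded strings for every seed. The inequalities of Kraft and Jensen give $\sum_\bx2^{-\bbE|Y|}\le1$. By \eqref{eq:types}, the overhead is at least $n\rho(\eta)+o(n)$.
\end{proof}

We give two consequences.

\emph{One violation can change the rate.} Suppose that $d$ counts violations of a pointwise certificate. For every budget $1\le k=o(n)$, the optimal overhead per token tends to
\begin{equation}\label{eq:one}
\rho(0)=\log\max_{b\in\cP}\sum_x\max_{p\approx b}r(p,x).
\end{equation}
For example, take two tokens and the logit tolerance $\varepsilon$ of \cite{AT1}, which lets the log-odds change by $2\varepsilon$. Let $\cP=\cQ$ consist of the predictions with log-odds $2\varepsilon j$, for integers $|j|\le j_0$, where $j_0\ge2$. Let $r(p,x)=p(x)$. Then $p\approx p'$ exactly when their log-odds differ by at most $4\varepsilon$.

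The graph $G$ is bipartite, so $\chi_f(G,r)$ is the largest total weight of two adjacent states. This is $1+\tanh\varepsilon$, attained at log-odds $\pm2\varepsilon$. The maximum in \eqref{eq:one} is $1+\tanh2\varepsilon$, attained at the uniform $b$. Permitting one violation along each text thus raises the worst-case redundancy from $\log(1+\tanh\varepsilon)$ to $\log(1+\tanh2\varepsilon)$ bits \emph{per token}.

\emph{The Gilbert--Varshamov value is exact.} Let $\cP=\cQ$ consist of the two point masses on $\{0,1\}$, with $d(p,q)=\mathbf 1\{p\ne q\}$ and $r(p,x)=p(x)$. Then $Z=1+2^{-\min(\lambda_1,\lambda_2)}$. Hence $\rho(\eta)=h(2\eta)$ for $\eta\le1/4$, where $h$ is the binary entropy function. If predictions depended only on the position, the problem would be to cover $\{0,1\}^n$ by codes of minimum distance greater than $2k$, and $h(2\eta)$ is the rate that the Gilbert--Varshamov bound provides. For context-dependent models, this rate cannot be improved.

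\subsection{The Number of Model Calls}

The encoder in Theorem~\ref{thm:budget} examines its whole model. We show that calls away from the text cannot be avoided. Put
\[
g(x)=\max_{p\in\cP}r(p,x),\qquad\Gamma=\sum_xg(x).
\]
A code that ignores both models and uses the token probabilities $g(x)/\Gamma$ has overhead at most $n\log\Gamma+O(1)$.

\begin{theorem}\label{thm:calls}
Consider a code that is mismatch-resistant for a budget $k\ge1$. Suppose that its encoder always evaluates $P$ at no more than $N$ contexts that are not prefixes of the text. Then, whatever the decoder does, the overhead is at least
\[
n\log\Gamma-\Big\lceil\frac n{2k}\Big\rceil\log(2N+1).
\]
\end{theorem}

\begin{proof}
Choose $p_x$ with $r(p_x,x)=g(x)$, and fix any $b\in\cP$. For each text $\bx$, let $P_\bx$ predict $p_{x_i}$ at $x_1^{i-1}$ and $b$ elsewhere. Then $\sum_\bx r_n(P_\bx,\bx)=\Gamma^n$. Fix a seed and an encoded string, and let $A$ be the set of texts $\bx$ for which $(P_\bx,\bx)$ produces that string.

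Fix a context $u$. We claim that the texts in $A$ that begin with $u$ have at most $2N+1$ different prefixes of length $\min(|u|+2k,n)$. Choose one representative text for each such prefix. Say that one representative \emph{inspects} another if the encoder, run on the first, evaluates a context that begins with the second one's prefix. Each representative inspects at most $N$ others. If there were more than $2N+1$ representatives, counting pairs would give two, $\bx$ and $\bx'$, neither of which inspects the other.

Change $P_\bx$ to agree with $P_{\bx'}$ at all contexts that begin with the prefix of $\bx'$. Likewise, change $P_{\bx'}$ to agree with $P_\bx$ at all contexts that begin with the prefix of $\bx$. Neither run of the encoder sees the change, so the encoded strings remain equal. The new models differ only at contexts of lengths $|u|,\dots,|u|+2k-1$. Let $Q$ have zero mismatch with the first model at lengths below $|u|+k$, and with the second model at all other lengths. Then $Q$ is admissible for both, which contradicts correctness. This proves the claim.

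Applying the claim at the lengths $0,2k,4k,\dots$ gives $|A|\le(2N+1)^{\lceil n/(2k)\rceil}$. By the inequalities of Kraft and Jensen, $\sum_\bx2^{-\bbE|Y|}$ is at most this number, and the theorem follows.
\end{proof}

For $N=0$, the theorem says that an encoder that runs its model only along the text gains nothing from it in the worst case, as soon as one violation must be tolerated. For $k\le n$, reducing the overhead to $n(\log\Gamma-\delta)$ requires $2N+1\ge2^{\delta k}$.

\section{Conclusion and Future Work}

For models with finitely many predictions and unrestricted dependence on the context, we have determined the zero-error rate under any pointwise certificate, and the worst-case rate under a budget on any bounded mismatch measure. One model call per token is optimal in the first case. In the second, the encoder needs a number of calls exponential in the budget to benefit from its model.

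Our lower bounds use the freedom of a model to behave differently after different prefixes. They need not hold for a code designed for a narrower class, such as models whose context window is much shorter than the text, where the classical problem reappears. They also require correctness for every admissible decoder model, and so do not limit codes that may fail with small probability under random mismatch.

Three questions remain. The first is to compute the optimal random independent set efficiently for large vocabularies. The second is to find the rate when a pointwise certificate and a budget are imposed together. The third is to test the code of Section~\ref{sec:power} on real models, since this paper contains no experiments.

\end{document}
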